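\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tcO}{\widetilde{\mathcal{O}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\oV}{\overline{V}}
\newcommand{\eps}{\varepsilon}

\title{Reopening the Gap between Adversarial and Stochastic MDPs\\ via a Second Initial State}
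\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic Markov decision processes [MDPs] with unknown transitions, obliviously chosen rewards, and full information. With $S$ states, $A$ actions, and $T$ episodes of length $H$, Tiapkin, Chzhen, and Stoltz (2025) obtained a regret of $\tcO(\mathrm{poly}(H)\sqrt{SAT})$, as in stochastic MDPs. Their result assumes that all episodes start in the same state, which the classical stochastic bounds do not. We show that this assumption is essential. With only two initial states and two reward functions, every learner that commits to a Markov policy before each episode can be forced to suffer a regret of order $\min\{HT,\sqrt{H^3S^2AT}\}$, up to a logarithmic factor. We prove an upper bound that matches it in all four parameters. We also show that the extra $\sqrt{S}$ is the price of commitment: when the policy may be picked after seeing the initial state, an efficient policy optimization algorithm has regret $\tcO(\sqrt{H^5SAT})$, however many initial states are used. The lower bound comes from the observation that a Markov policy shared by two initial states acts as a test between two distributions. Comparing actions then requires estimating total variation distances.
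\end{abstract}

\section{Introduction}

We study adversarial Markov decision processes [MDPs] in the episodic, full-information setting. The transition kernel is fixed and unknown, while the reward function changes from one episode to the next and is disclosed afterwards.

For several years, the best regret bound for this problem was the $\tcO(\sqrt{H^4S^2AT})$ of Rosenberg and Mansour (2019), whose dependency on the number $S$ of states is worse by a factor $\sqrt S$ than in stochastic MDPs. Tiapkin et al.\ (2025) removed this factor with their algorithm \texttt{APO-MVP}. Later works reached the optimal order $\sqrt{H^3SAT}$ for large $T$, even under bandit feedback (Li and Tsuchiya, 2026; Zhang, 2026). Adversarial rewards thus appear to have no statistical cost.

However, the two theories are stated for different protocols. The stochastic bounds of Azar et al.\ (2017) and Jin et al.\ (2018) let an adversary pick the initial state of each episode, and their learners compute a Markov policy without looking at that state. The adversarial bounds fix the initial state. Tiapkin et al.\ (2025, Appendix~B) point out that their analysis depends on this, as the benchmark policy must induce the same distribution over states in every episode.

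We ask whether their bound extends to the protocol of the stochastic literature. The answer is negative for all algorithms: \emph{a second initial state brings the factor $\sqrt S$ back}.

\textbf{Contributions.}
We let an oblivious adversary choose both the rewards and the initial states. A learner is \emph{committed} if it picks its Markov policy before the initial state is revealed, and \emph{informed} if it picks it afterwards. The two notions coincide when the initial state is fixed. We prove the following results (see Table~\ref{tab}): i) a lower bound of order $\sqrt{H^3S^2AT/\ln S}$ for committed learners, where the best lower bound we know of was $\sqrt{H^3SAT}$; ii) a matching upper bound, which determines the minimax regret for every $T$ up to logarithmic factors; iii) a $\tcO(\sqrt{H^5SAT})$ upper bound for informed learners, which is optimal in $S,A,T$. The benchmark is always the best static Markov policy.

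\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
Rewards & Initial states & Learner & Regret & Reference\\
\midrule
fixed & adversarial & committed & $\mathrm{poly}(H)\sqrt{SAT}$ & Jin et al.\ (2018)\\
adversarial & fixed & committed & $\mathrm{poly}(H)\sqrt{SAT}$ & Tiapkin et al.\ (2025)\\
adversarial & adversarial & committed & $\sqrt{H^3S^2AT}$, tight & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
adversarial & adversarial & informed & $\sqrt{H^5SAT}$ & Theorem~\ref{thm:informed}\\
\bottomrule
\end{tabular}
\caption{Regret with unknown transitions, up to logarithmic factors, for $T\geq HS^2A$.}
\label{tab}
\end{table}

\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$ and $a\vee b=\max\{a,b\}$. For distributions $p,p'$ on a finite set, $\TV(p,p')=\max_B\,(p(B)-p'(B))$ is the total variation distance, $\KL(p,p')$ is the Kullback--Leibler divergence, and $\hel^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$ is the squared Hellinger distance. The expectation of $f$ under $p$ is $p\cdot f$. The notation $\tcO$ hides constants and polylogarithmic factors.

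\subsection{Related work}

\textbf{Adversarial MDPs.}
The bound of Tiapkin et al.\ (2025) was improved in $H$ by Schlisselberg, Cohen, and Mansour (2026), and the $\sqrt{SAT}$ rate was extended to bandit feedback by Kulkarni et al.\ (2026). Li and Tsuchiya (2026) and Zhang (2026) then matched the lower bound of Jin et al.\ (2018) and Domingues et al.\ (2021). A varying initial state may be seen as one adversarial transition, a case covered by Schlisselberg, Lancewicki, and Mansour (2026). They use history-dependent strategies under bandit feedback, and their bounds grow at least linearly with $S$. Sharing one Markov policy between several models is known to be computationally hard (Abbasi-Yadkori et al., 2013; Steimle et al., 2021). Our lower bound is statistical.

\textbf{Lower bounds with an extra factor $S$.}
Reward-free exploration requires of order $S^2A$ episodes (Jin et al., 2020). Wu et al.\ (2021) state a related regret lower bound for adversarial preferences, with a benchmark that changes at every episode. In both cases the extra factor comes from a rich family of reward functions. Our instances have two reward functions, both known in advance, and a static benchmark.

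\textbf{Tools borrowed.}
Estimating a total variation distance is nearly as hard as learning the distribution (Valiant and Valiant, 2011; Jiao et al., 2018; Canonne et al., 2022). Lemmas~\ref{lem:moments} and~\ref{lem:priors} are versions of this known fact, proved by the moment-matching method of Lepski et al.\ (1999) and Cai and Low (2011). What is new in the lower bound is the reduction from this problem. Our informed algorithm builds on optimistic policy optimization (Cai et al., 2020; Shani et al., 2020). Its analysis combines the counting of profiles by Zhang et al.\ (2024), also used by Tiapkin et al.\ (2025), with the description-length argument for reusing a holdout set (Dwork et al., 2015; Blum and Hardt, 2015).

\section{Problem Formulation}

The MDP has a state space $\cS$ of size $S$, an action space $\cA$ of size $A\geq2$, a horizon $H\geq2$, and unknown transition kernels $P=(P_h)_{h\in[H-1]}$. A Markov policy $\pi$ gives a distribution $\pi_h(\,\cdot\mid s)$ over actions for each stage $h$ and state $s$. Before the interaction, an adversary fixes initial states $s_{t,1}\in\cS$ and reward functions $r_t=(r_{t,h})_{h\in[H]}$, with $r_{t,h}\colon\cS\times\cA\to[0,1]$, for all $t\in[T]$. The learner knows $T$. For a committed learner, episode $t$ runs as follows:
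\begin{enumerate}[noitemsep]
\item The learner picks a Markov policy $\pi_t$, possibly at random, based on the past episodes;
\item The initial state $s_{t,1}$ is revealed;
\item For $h=1,\dots,H$, the action $a_{t,h}\sim\pi_{t,h}(\,\cdot\mid s_{t,h})$ is played and, if $h<H$, the next state $s_{t,h+1}\sim P_h(\,\cdot\mid s_{t,h},a_{t,h})$ is drawn;
\item The learner observes the whole trajectory and the whole function $r_t$.
\end{enumerate}
For an informed learner, the first two steps are swapped. Let $V^{\pi,r,P}(s)$ be the expected sum of the rewards $r$ collected in one episode by $\pi$, started from $s$, under the kernels $P$. The regret is
\[
R_T=\max_{\pi}\sum_{t=1}^T\Bigl(V^{\pi,r_t,P}(s_{t,1})-V^{\pi_t,r_t,P}(s_{t,1})\Bigr),
\]
where the maximum is over Markov policies.

\paragraph{Additional notation.}
Let $\cZ=[H-1]\times\cS\times\cA$ and $Z=|\cZ|\leq HSA$. For $z=(h,s,a)\in\cZ$, let $P_z=P_h(\,\cdot\mid s,a)$. We denote by $q^{\pi,x}(h,s,a)$ the probability that $\pi$, started from $x$, visits $(s,a)$ at stage $h$ under $P$, and we set $q_t=q^{\pi_t,s_{t,1}}$.

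We use two standard devices. First, a Markov policy can be \emph{derandomized} by drawing in advance, independently, one action for each pair $(h,s)$. Each pair is met at most once in an episode, so the law of the trajectory and the expected value are unchanged, from every initial state. In particular, the maximum in $R_T$ is attained in the set $\Pi$ of the $A^{SH}$ deterministic Markov policies. Second, transitions out of $z$ can be generated by reading the successive entries of a \emph{tape}, that is, an i.i.d.\ sequence with law $P_z$ drawn in advance, independently for each $z$.

\section{Instances, Algorithms, and Main Results}

We first describe the hard instances and the two algorithms, and then state the bounds.

\subsection{The Hard Instances}
\label{sec:instances}

There are two initial states, $u$ and $v$. From $u$, the policy selects one of about $HSA$ arms, which sends it to a random test state. From $v$, it is sent to a uniform test state. At the test state, it is rewarded for guessing where it started.

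Formally, assume $S\geq16$ and $H\geq4\lceil\log_AS\rceil+4$, and set
\[
d=\lfloor S/4\rfloor,\qquad D=\lceil\log_Ad\rceil,\qquad h^\circ=D+\lceil H/4\rceil+1,\qquad H'=H-h^\circ\geq H/4 .
\]
The actions are $0,\dots,A-1$. There are $d$ \emph{waiting states} $0,\dots,d-1$, among which $u=0$. There are $2d$ \emph{test states} $(i,\sigma)\in[d]\times\{-1,1\}$, and three more states $v,\top,\bot$. This uses $3d+3\leq S$ states, and the others are never reached. For $\eps\in(0,1]$ and $\theta\in[-1,1]^d$, let
\[
p_\theta(i,\sigma)=\frac{1+\eps\sigma\theta_i}{2d}
\qquad\text{and}\qquad
\|\theta\|=\frac1d\sum_{i=1}^d|\theta_i| .
\]
Thus $p_0$ is uniform over the test states, and $\TV(p_\theta,p_0)=\eps\|\theta\|/2$.

\textbf{Transitions.} The state stays unchanged except in the following cases.
\begin{itemize}[noitemsep]
\item At stage $1$, every action leads from $v$ to a test state drawn from $p_0$.
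\item At stages $h\leq D$, action $a$ leads from the waiting state $w$ to $(Aw+a)\bmod d$.
\item At stages $D<h<h^\circ$, an action $a\neq0$ in the waiting state $w$ \emph{pulls the arm} $j=(h,w,a)$. It leads to a test state drawn from $p_{\theta^j}$, where $\theta^j\in[-1,1]^d$ is the parameter of the arm.
\item At stage $h^\circ$, action $1$ leads from any test state to $\top$, and the other actions lead to $\bot$.
\end{itemize}
The number of arms is $K=\lceil H/4\rceil\,d\,(A-1)$. It satisfies $K\geq8$ and $K\geq HdA/8$.

\textbf{Initial states and rewards.}
Let $r^u_h(s,a)=\ind\{s=\top\}$ and $r^v_h(s,a)=\ind\{s=\bot\}$. Before the interaction, the adversary tosses $T$ independent fair coins. According to the $t$-th coin, $(s_{t,1},r_t)$ equals $(u,r^u)$ or $(v,r^v)$. The learner may know everything about the instance except the coins and the parameters $\theta^j$.

\subsection{The Two Algorithms}
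\label{sec:algos}

\paragraph{A committed learner: optimistic exponential weights (\texttt{OEW}).}
Let $n_t(z)$ be the number of visits to $z$ before episode $t$, and let $\overline P_{t,z}$ be the empirical law of the corresponding next states. With $\beta=S\ln(T+1)+\ln(HSAT^2)$, define
\[
\cP_t=\bigl\{P':\ \hel^2(\overline P_{t,z},P'_z)\leq\beta/n_t(z)\text{ whenever }n_t(z)\geq1\bigr\},
\qquad
\oV_t(\pi)=\max_{P'\in\cP_t}V^{\pi,r_t,P'}(s_{t,1}).
\]
The function $\oV_t$ is available at the end of episode $t$. The learner draws $\pi_t\in\Pi$ with probabilities proportional to $\exp\bigl(\eta\sum_{\tau<t}\oV_\tau(\pi)\bigr)$, where $\eta=H^{-1}\sqrt{8\ln|\Pi|/T}$.

\paragraph{An informed learner: policy optimization with validated bonuses (\texttt{PO-VB}).}
This algorithm checks its optimism on held-out transitions and doubles a bonus whenever the check fails. Given $\delta\in(0,1)$, let
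\[
L=\lceil\log_2(2T)\rceil,\qquad
\iota=L\ln(T+1)+\ln(8HSATL/\delta),\qquad
b_\ell=H\sqrt{\iota/2^\ell}.
\]

\emph{Data.} In episode $t$, a stage $h_t$ is drawn uniformly in $[H-1]$, independently of everything else. Only the transition made at stage $h_t$ is recorded. The records of each $z\in\cZ$ are cut into successive blocks, where block $\ell\geq1$ has size $2^\ell$. The two halves of block $\ell$ give empirical laws $\hP_{z,\ell}$ (\emph{training}) and $\tP_{z,\ell}$ (\emph{validation}). Each block carries a multiplier $\kappa_{z,\ell}$, initially equal to $1$. The \emph{level} $\ell_t(z)\in\{0,\dots,L-1\}$ is the number of blocks of $z$ completed before episode $t$.

\emph{Values.} Once $r_t$ is revealed, the algorithm makes a backward pass. It sets $\hQ_{t,H}=r_{t,H}$ and, at every stage, $\hV_{t,h}(s)=\sum_a\pi_{t,h}(a\mid s)\hQ_{t,h}(s,a)$. For $z=(h,s,a)\in\cZ$ and $\ell=\ell_t(z)$, it sets $\hQ_{t,h}(s,a)=r_{t,h}(s,a)+H-h$ if $\ell=0$. If $\ell\geq1$, it doubles $\kappa_{z,\ell}$ as many times as needed to have
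\begin{equation}
\label{eq:test}
(\tP_{z,\ell}-\hP_{z,\ell})\cdot\hV_{t,h+1}\leq\kappa_{z,\ell}\,b_\ell ,
\end{equation}
and then sets
\begin{equation}
\label{eq:Q}
\hQ_{t,h}(s,a)=r_{t,h}(s,a)+\min\bigl\{H-h,\ \hP_{z,\ell}\cdot\hV_{t,h+1}+2\kappa_{z,\ell}\,b_\ell\bigr\}.
\end{equation}
Multipliers are kept from one episode to the next. Note that $0\leq\hV_{t,h+1}\leq H-h$.

\emph{Policies.} Let $\varphi$ be any deterministic online linear optimization [OLO] strategy over distributions on $\cA$ whose regret after $n$ reward vectors in $[0,H]^{\cA}$ is at most $2H\sqrt{n\ln A}$, for every $n$. Exponential weights with decreasing learning rates qualify (Cesa-Bianchi and Lugosi, 2006, Theorem~2.3). One copy of $\varphi$ is run for each initial state, stage, and state, and it is never restarted:
\begin{equation}
\label{eq:pi}
\pi_{t,h}(\,\cdot\mid s)=\varphi\Bigl(\bigl(\hQ_{\tau,h}(s,\cdot\,)\bigr)_{\tau<t\,:\,s_{\tau,1}=s_{t,1}}\Bigr).
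\end{equation}
With exponential weights, the time per episode and the memory are both $\tcO(HS^2A)$.

\subsection{Main Results}

\begin{theorem}[Main theorem]
\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $S\geq16$, $A\geq2$, $H\geq4\lceil\log_AS\rceil+4$, and $T\geq1$. For every committed learner, there exist transition kernels and a fixed sequence $(s_{t,1},r_t)_{t\in[T]}$ taking at most two values such that
\[
\E[R_T]\geq c\,\min\Biggl\{\frac{HT}{\ln S},\ \sqrt{\frac{H^3S^2AT}{\ln S}}\Biggr\}.
\]
\end{theorem}

\begin{theorem}
\label{thm:upper}
For all kernels and all sequences of initial states and rewards, \texttt{OEW} satisfies
\[
\E[R_T]\leq10\sqrt{H^3SAT\,\beta\,(2+\ln T)}+\sqrt{H^3ST\ln(A)/2}+2H=\tcO\bigl(\sqrt{H^3S^2AT}\bigr).
\]
\end{theorem}

\begin{theorem}
\label{thm:informed}
For all kernels and all sequences of initial states and rewards, \texttt{PO-VB} satisfies, with probability at least $1-3\delta$,
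\[
R_T\leq25\,\iota\sqrt{H^5SATL}+2H^2\sqrt{ST\ln A}=\tcO\bigl(\sqrt{H^5SAT}\bigr).
\]
\end{theorem}

These theorems are proved in Section~\ref{sec:lower}, Appendix~\ref{app:upper}, and Section~\ref{sec:informed}, respectively. Since $R_T\leq HT$, the first two show that the minimax regret of committed learners is $\min\{HT,\sqrt{H^3S^2AT}\}$ up to logarithmic factors, throughout the range of Theorem~\ref{thm:lower}. In particular, it remains almost linear for the first $HS^2A$ episodes.

The running time of \texttt{OEW} is exponential. Appendix~\ref{app:hard} shows, with the same gadget as in Theorem~\ref{thm:lower}, that a polynomial running time is out of reach.

\begin{proposition}
\label{prop:hard}
Let $\alpha>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no committed learner runs in time $\mathrm{poly}(S,T)$ and guarantees $\E[R_T]\leq\mathrm{poly}(S)\,T^{1-\alpha}$. This holds even with known kernels, two initial states, $H=3$, and $A=2$.
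\end{proposition}

\paragraph{Comparison to Tiapkin et al.\ (2025).}
\texttt{APO-MVP} computes $\pi_t$ at the end of episode $t-1$, so it is a committed learner. Theorem~\ref{thm:lower} allows $H$ of order $\ln S$. Hence no committed learner has regret $\tcO(\mathrm{poly}(H)\sqrt{SAT})$ with two initial states, whatever the degree of the polynomial. An informed learner could run one copy of \texttt{APO-MVP} per initial state. With $N$ initial states this multiplies the bound by $\sqrt N$, which gives $S\sqrt{AT}$ again when $N=S$. Theorem~\ref{thm:informed} avoids this loss by sharing the transition data and by removing the restarts.

\paragraph{Comparison to Li and Tsuchiya (2026) and Zhang (2026).}
With two initial states, two copies of either algorithm give regret $\tcO(\sqrt{H^3SAT})$ for large $T$. This learner only needs its policies to remember one bit, the initial state. By Theorem~\ref{thm:lower}, this bit is worth a factor $\sqrt S$ up to logarithms, although the benchmark has no memory at all.

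\begin{remark}[Rare changes suffice]
One may apply Theorem~\ref{thm:lower} to the first $C$ episodes, and then start from $u$ with null rewards. For $HS^2A\ln S\leq C\leq T$, the regret is then at least $c\sqrt{SC/(T\ln S)}$ times $\sqrt{H^3SAT}$. The rate for a fixed initial state therefore fails once the fraction of episodes that may start elsewhere is much larger than $1/S$, up to logarithms.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

The proof has three steps. Step~\textbf{(A)} expresses the value of an arm as a total variation distance. Step~\textbf{(B)} builds two priors under which these distances differ but the samples look alike. Step~\textbf{(C)} hides one good arm among the $K$ arms.

\textbf{Where the extra factor comes from.}
With one initial state, the best action in a state depends only on the later stages. An arm is then judged by the mean of one function, and an accuracy $\gamma$ costs $1/\gamma^2$ samples. In our instances, the best action in a test state depends on whether this state is more likely from $u$ or from $v$, and thus on an \emph{earlier} transition. An arm is judged by a maximum over all tests, and the same accuracy costs about $d/(\gamma^2\ln d)$ samples. The bad arms must be non-uniform too. If they were all equal to $p_0$, a uniformity test would discard each of them after about $\sqrt d/\gamma^2$ samples.

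\subsection{Step (A): Values as Distances}

Under a deterministic Markov policy $\pi$, the path from $u$ is deterministic until an arm is pulled. So $\pi$ \emph{selects} at most one arm, whose identity does not depend on the parameters. Let
\[
J(\pi)=\tfrac12V^{\pi,r^u,P}(u)+\tfrac12V^{\pi,r^v,P}(v).
\]

\begin{lemma}
\label{lem:value}
For each arm $j$, the maximum of $J$ over the policies of $\Pi$ that select $j$ equals $H'/2+H'\eps\|\theta^j\|/4$. If $\pi\in\Pi$ selects no arm, then $J(\pi)\leq H'/2$.
\end{lemma}

\begin{proof}
Let $B$ be the set of test states in which $\pi$ plays action $1$ at stage $h^\circ$. As $\pi$ is Markov, the same set is used from both initial states. The value from $v$ is $H'(1-p_0(B))$. The value from $u$ is $H'p_{\theta^j}(B)$ if $\pi$ selects $j$, and $0$ if it selects no arm. In the first case,
\[
J(\pi)=\frac{H'}{2}\bigl(1+p_{\theta^j}(B)-p_0(B)\bigr).
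\]
Since $A^D\geq d$, every waiting state can be reached from $u$ at stage $D+1$. Every pair $(j,B)$ is thus realized by some policy, and we conclude by maximizing over $B$.
\end{proof}

\subsection{Step (B): Two Priors}

\begin{lemma}
\label{lem:moments}
For each integer $m\geq1$, there are symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ that have the same moments up to order $2m$ and satisfy $\int|x|\,\mathrm d\nu_1-\int|x|\,\mathrm d\nu_0\geq1/(30m)$.
\end{lemma}

\begin{proof}
Equip $[0,2\pi]$ with the uniform probability. The Fej\'er kernel $F(\psi)=\sum_{|k|<m}(1-|k|/m)\cos(k\psi)$ is non-negative with mean $1$. The function
\[
g(\psi)=F(\psi)\cos(2m\psi)=\sum_{|k|<m}\Bigl(1-\frac{|k|}m\Bigr)\cos\bigl((2m+k)\psi\bigr)
\]
satisfies $|g|\leq F$ and is orthogonal to all trigonometric polynomials of degree at most $m$. So $F+g$ and $F-g$ are probability densities. Let $\nu_0$ and $\nu_1$ be the laws of $\pm\sin(\Psi/2)$, with an independent fair sign, when $\Psi$ has density $F+g$ and $F-g$, respectively.

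All odd moments vanish. For $k\leq m$, the moments of order $2k$ agree, because $\sin^{2k}(\psi/2)=((1-\cos\psi)/2)^k$ has degree $k$. Finally, on $[0,2\pi]$,
\[
|\sin(\psi/2)|=\frac2\pi-\frac4\pi\sum_{k\geq1}\frac{\cos(k\psi)}{4k^2-1}.
\]
The weights $1-|k|/m$ sum to $m$, and therefore
\[
\int|x|\,\mathrm d\nu_1-\int|x|\,\mathrm d\nu_0
=\frac4\pi\sum_{|k|<m}\frac{1-|k|/m}{4(2m+k)^2-1}
\geq\frac4\pi\cdot\frac m{36m^2}\geq\frac1{30m}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:priors}
There is an absolute constant $c_0>0$ with the following property. Let $d\geq1$ and $m=\lceil\ln(16d)\rceil$. There exist $\mu\geq0$ and distributions $\Lambda_0,\Lambda_1$ on $[-1,1]^d$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\|\theta\|\leq\mu$ almost surely under $\Lambda_0$, and $\|\theta\|\geq\mu+c_0/m$ almost surely under $\Lambda_1$;
\item for all $\eps\in(0,1]$ and all integers $n\geq0$ with $n\eps^2\leq md/4$,
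\[
\TV\Bigl(\int p_\theta^{\otimes n}\,\mathrm d\Lambda_0(\theta),\ \int p_\theta^{\otimes n}\,\mathrm d\Lambda_1(\theta)\Bigr)\leq\frac14 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1: Product priors.}
We first bound the distance in (ii) for the priors $\nu_0^{\otimes d}$ and $\nu_1^{\otimes d}$ given by Lemma~\ref{lem:moments}. Each sample consists of an index and a sign. Under both priors, the indices are i.i.d.\ uniform and independent of $\theta$. We condition on them, and denote by $n_i$ the number of occurrences of index $i$. The $d$ groups of signs are then independent. Under $\nu_b^{\otimes d}$, where $b\in\{0,1\}$, the $i$-th group has the following density with respect to the uniform law on $\{-1,1\}^{n_i}$:
\[
\int\prod_{k=1}^{n_i}(1+\eps x\sigma_k)\,\mathrm d\nu_b(x)
=\sum_{E\subseteq[n_i]}\eps^{|E|}\Bigl(\int x^{|E|}\,\mathrm d\nu_b(x)\Bigr)\prod_{k\in E}\sigma_k .
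\]
The moments of $\nu_0$ and $\nu_1$ lie in $[0,1]$ and agree up to order $2m$. By the Cauchy--Schwarz inequality and Parseval's identity, the two laws of the $i$-th group are within total variation distance
\[
\frac12\Biggl(\sum_{k>2m}\binom{n_i}k\eps^{2k}\Biggr)^{1/2}.
\]
We have $\E\binom{n_i}k=\binom nkd^{-k}\leq(n/d)^k/k!$. With $\lambda=n\eps^2/d\leq m/4$, the expectation of the inner sum is at most
\[
\sum_{k>2m}\frac{\lambda^k}{k!}\leq8^{-2m}e^{8\lambda}\leq(e/8)^{2m}\leq e^{-2m}.
\]
We sum over the groups and average over the indices, using Jensen's inequality. The two mixtures are thus within distance $de^{-m}/2\leq1/32$.

\emph{Part 2: Conditioning.}
Let $\gamma=1/(90m)$. Let $d_0$ be an absolute constant such that $e^{-2d\gamma^2}\leq1/16$ for all $d\geq d_0$, and set $c_0=\min\{1/90,\,d_0^{-1/2}\}$.

For $d\geq d_0$, take $\mu=\int|x|\,\mathrm d\nu_0+\gamma$, so that $\int|x|\,\mathrm d\nu_1\geq\mu+2\gamma$. Let $\Lambda_0$ be $\nu_0^{\otimes d}$ conditioned on $\|\theta\|\leq\mu$, and let $\Lambda_1$ be $\nu_1^{\otimes d}$ conditioned on $\|\theta\|\geq\mu+\gamma$. Then (i) holds. By Hoeffding's inequality, each conditioning moves its prior by at most $1/16$ in total variation. The distance in (ii) is therefore at most $1/32+2/16\leq1/4$.

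For $d<d_0$, take $\mu=0$ and the point masses at $0$ and at $\theta=(c_0/m,\dots,c_0/m)$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $n\KL(p_\theta,p_0)\leq n\eps^2c_0^2/m^2\leq1/(4m)\leq1/8$. Pinsker's inequality then yields (ii).
\end{proof}

\subsection{Step (C): Change of Measure}

We fix a committed learner. By derandomization, we may assume that $\pi_t\in\Pi$ for all $t$. With $m$ as in Lemma~\ref{lem:priors}, we set
\[
n=\lfloor4T/K\rfloor\qquad\text{and}\qquad\eps^2=\min\Bigl\{1,\ \frac{mdK}{16T}\Bigr\},
\]
so that $n\leq T/2$ and $n\eps^2\leq md/4$. Under $\P_0$, the parameters of all arms are drawn independently from $\Lambda_0$. The law $\P_j$ is the same, except that $\theta^j$ is drawn from $\Lambda_1$. Let $N_j$ be the number of episodes in which $\pi_t$ selects $j$, whatever the initial state.

Since $\sum_jN_j\leq T$, some arm $j$ satisfies $\E_0[N_j]\leq T/K$. We fix this arm. Markov's inequality gives $\P_0(N_j\geq n+1)\leq1/4$.

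We generate the transitions with tapes. Until arm $j$ is selected for the $(n+1)$-th time, at most $n$ entries of its tape are read. The event $\{N_j\leq n\}$ is therefore determined by these $n$ entries, the other tapes, the coins, and the internal randomness of the learner. The last three are independent of the tape of $j$, and have the same joint law under $\P_0$ and $\P_j$. Lemma~\ref{lem:priors}(ii) yields
\[
\P_j(N_j\leq n)\geq\frac34-\frac14=\frac12,
\qquad\text{and hence}\qquad
\E_j[T-N_j]\geq\frac T4 .
\]

Let $\pi^\star$ maximize $J$ over $\Pi$; it depends only on the parameters. By Lemmas~\ref{lem:value} and~\ref{lem:priors}(i), $\P_j$-almost surely, every $\pi\in\Pi$ that does not select $j$ satisfies $J(\pi^\star)-J(\pi)\geq H'\eps c_0/(4m)$. Because the learner is committed, the $t$-th coin is independent of the pair formed by $\pi_t$ and the parameters. Averaging over this coin in the $t$-th term of the regret, we obtain
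\[
\E_j[R_T]\geq\E_j\Biggl[\sum_{t=1}^T\bigl(J(\pi^\star)-J(\pi_t)\bigr)\Biggr]
\geq\frac{H'\eps c_0}{4m}\cdot\frac T4
\geq\frac{c_0}{64}\min\Biggl\{\frac{HT}m,\ \frac H4\sqrt{\frac{dKT}m}\Biggr\}.
\]
For $S\geq16$, we have $d\geq S/5$ and $m\leq2\ln S$. Together with $K\geq HdA/8$, this gives the bound of Theorem~\ref{thm:lower} on average over the parameters and the coins. Both are drawn before the interaction, so the bound holds for one of their realizations. \qed

\section{Proof of Theorem~\ref{thm:informed}}
\label{sec:informed}

We define the estimated advantages and, for $z=(h,s,a)\in\cZ$, the Bellman residuals:
\[
\hA_t(h,s,a)=\hQ_{t,h}(s,a)-\hV_{t,h}(s),
\qquad
\Delta_t(z)=\hQ_{t,h}(s,a)-r_{t,h}(s,a)-P_z\cdot\hV_{t,h+1}.
\]
Telescoping along a trajectory, as in Cai et al.\ (2020) and Shani et al.\ (2020), gives for every policy $\pi$ and every state $x$
\[
\hV_{t,1}(x)-V^{\pi,r_t,P}(x)=\sum_{z\in\cZ}q^{\pi,x}(z)\Delta_t(z)-\sum_{h,s,a}q^{\pi,x}(h,s,a)\hA_t(h,s,a).
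\]
The last sum vanishes for $\pi=\pi_t$. Let $\pi^\star$ attain the maximum in $R_T$, and let $q^\star_t=q^{\pi^\star,s_{t,1}}$. Then
\[
R_T=\underbrace{\sum_t\sum_{h,s,a}q^\star_t(h,s,a)\hA_t(h,s,a)}_{\mathbf{(I)}}
-\underbrace{\sum_t\sum_zq^\star_t(z)\Delta_t(z)}_{\mathbf{(II)}}
+\underbrace{\sum_t\sum_zq_t(z)\Delta_t(z)}_{\mathbf{(III)}}.
\]

\textbf{The main difficulty.}
The function $\hV_{t,h+1}$ depends on the training samples of stage $h$, since these influence which later states are visited. A given training sample may thus be overfitted. We show that overfitting is small on average over all blocks, and that the validation samples detect it wherever it occurs.

\subsection{Term (I): OLO Analysis}

Consider the $T_x$ episodes that start in a given state $x$. They share the same $q^\star_t$, whose total mass is $H$. By \eqref{eq:pi}, the sum of $\hA_t(h,s,a)$ over these episodes is at most $2H\sqrt{T_x\ln A}$ for each $(h,s,a)$. Therefore
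\[
\mathbf{(I)}\leq2H^2\sum_{x\in\cS}\sqrt{T_x\ln A}\leq2H^2\sqrt{ST\ln A}.
\]

\subsection{Additional Technical Concepts}

We read the recorded transitions from tapes. The actions and the unrecorded transitions are generated from separate independent uniform variables, indexed by episode and stage. Then $\hP_{z,\ell}$ and $\tP_{z,\ell}$ are defined for all $1\leq\ell<L$, whether or not the block is completed during the run. They are mutually independent, and each is based on $2^{\ell-1}$ samples.

Since $2^\ell b_\ell\geq H$, the multiplier $\kappa_{z,\ell}$ is doubled at most $\ell\leq L-1$ times. The \emph{diary} of the block $(z,\ell)$ lists the first episode $t$ with $\ell_t(z)\geq\ell$, followed by the episodes of the successive doublings, with repetitions. We pad it with $\infty$ to length $L$. A diary takes at most $(T+1)^L$ values.

\begin{lemma}[Validation]
\label{lem:validation}
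With probability at least $1-\delta$, for all $t\in[T]$, $z=(h,s,a)\in\cZ$, and $1\leq\ell<L$, we have $\bigl|(\tP_{z,\ell}-P_z)\cdot\hV_{t,h+1}\bigr|\leq b_\ell$.
\end{lemma}

\begin{proof}
Fix $(z,\ell)$ and a possible value of its diary. On the same probability space, consider the modified run in which $\kappa_{z,\ell}$ is doubled at the episodes listed in this diary, and the test \eqref{eq:test} is not performed for this block. All other blocks are treated as usual.

In the modified run, the value of a validation entry of $(z,\ell)$ affects only the remainder of the episode in which it is read. Nothing is recorded from this remainder, and all later initial states and rewards are fixed in advance. By induction on $t$, the estimated value functions of the modified run are thus functions of the other random variables, and are independent of $\tP_{z,\ell}$. They take values in $[0,H]$. By Hoeffding's inequality, for each $t$, the claimed bound fails in the modified run with probability at most $2\exp(-2^\ell b_\ell^2/H^2)=2e^{-\iota}$.

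The actual run coincides with the modified run associated with its own diary. A union bound over episodes, blocks, and diaries bounds the failure probability by $2TZL(T+1)^Le^{-\iota}\leq\delta$.
\end{proof}

For $z=(h,s,a)$, let $e_{z,0}=0$ and, for $1\leq\ell<L$,
\[
e_{z,\ell}=\max_{t\in[T]}\bigl|(\hP_{z,\ell}-P_z)\cdot\hV_{t,h+1}\bigr|.
\]

\begin{lemma}[Training]
\label{lem:training}
With probability at least $1-\delta$, we have $\sum_{z,\ell}2^\ell e_{z,\ell}^2\leq2H^2ZL\iota$.
\end{lemma}

\begin{proof}
Fix a possible collection of diaries for all blocks. There are at most $(T+1)^{ZL^2}$ such collections. The collection prescribes all levels and multipliers in all episodes. We compute the policies, the values, and the $e_{z,\ell}$ with these prescribed levels and multipliers.

In this computation, the policies of stage $h$ depend only on the functions $\hQ_{\tau,h}$, by \eqref{eq:pi}. These depend only on the functions $\hV_{\tau,h+1}$ and on the training samples of stage $h$, by \eqref{eq:Q}. By backward induction, the whole sequence $(\hV_{t,h+1})_{t\in[T]}$ is a function of the training samples of the stages larger than $h$.

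Given these samples, the variables $Y_{z,\ell}=2^\ell e_{z,\ell}^2/H^2$ of stage $h$ are independent. By Hoeffding's inequality and a union bound over $t$, each exceeds $y$ with conditional probability at most $2Te^{-y}$. The conditional expectation of $\exp(Y_{z,\ell}/2)$ is therefore at most
\[
\int_0^\infty\min\{1,\,2Tx^{-2}\}\,\mathrm dx=\sqrt{8T}.
\]
Integrating out the training samples of stages $1,2,\dots,H-1$, in this order, gives
\[
\E\Bigl[\exp\Bigl(\tfrac12\sum_{z,\ell}Y_{z,\ell}\Bigr)\Bigr]\leq(8T)^{ZL/2}.
\]
The actual values are those computed from the actual diaries. By Markov's inequality and a union bound over the collections, the actual sum $\sum_{z,\ell}Y_{z,\ell}$ exceeds $2ZL\iota$ with probability at most $\bigl(\sqrt{8T}\,(T+1)^Le^{-\iota}\bigr)^{ZL}\leq\delta$.
\end{proof}

\subsection{Term (II): Optimism}

\begin{lemma}
\label{lem:residual}
On the event of Lemma~\ref{lem:validation}, for all $t$ and $z$, with $\ell=\ell_t(z)$,
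\[
0\leq\Delta_t(z)\leq5(e_{z,\ell}+b_\ell).
\]
In particular, $\mathbf{(II)}\geq0$.
\end{lemma}

\begin{proof}
For $\ell=0$, we have $0\leq\Delta_t(z)\leq H\leq b_0$. Let $\ell\geq1$, and let $\kappa$ be the multiplier used in \eqref{eq:Q}. By Lemma~\ref{lem:validation} and \eqref{eq:test},
\[
P_z\cdot\hV_{t,h+1}\leq\tP_{z,\ell}\cdot\hV_{t,h+1}+b_\ell\leq\hP_{z,\ell}\cdot\hV_{t,h+1}+2\kappa b_\ell .
\]
The left-hand side is also at most $H-h$, so $\Delta_t(z)\geq0$.

Next, $\Delta_t(z)\leq e_{z,\ell}+2\kappa b_\ell$ by \eqref{eq:Q}. If $\kappa>1$, the test failed with the multiplier $\kappa/2$ in some episode $\tau\leq t$, and thus
\[
\kappa b_\ell/2<(\tP_{z,\ell}-\hP_{z,\ell})\cdot\hV_{\tau,h+1}\leq b_\ell+e_{z,\ell}.
\]
The inequality $\kappa b_\ell\leq2(b_\ell+e_{z,\ell})$ also holds for $\kappa=1$, and the upper bound follows.
\end{proof}

\subsection{Term (III): Summation of the Residuals}

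For $0\leq\ell<L$, let $W_{z,\ell}=\sum_tq_t(z)\,\ind\{\ell_t(z)=\ell\}$. We have $\sum_{z,\ell}W_{z,\ell}\leq HT$.

Fix $(z,\ell)$. Let $X_t$ indicate that $\ell_t(z)=\ell$ and that a transition out of $z$ is recorded in episode $t$. Its conditional mean given the past episodes is $x_t=q_t(z)\,\ind\{\ell_t(z)=\ell\}/(H-1)$. Also, $\sum_tX_t\leq2^{\ell+1}$, since these records belong to block $\ell+1$. The conditional expectation of $e^{-X_t}$ is $1-(1-1/e)x_t\leq e^{-x_t/2}$, so $\exp\bigl(\sum_t(x_t/2-X_t)\bigr)$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-ZLe^{-\iota}\geq1-\delta$, all pairs $(z,\ell)$ satisfy
\[
W_{z,\ell}\leq2H(2^{\ell+1}+\iota)\leq4H\iota\,2^\ell ,
\]
where we used $\iota\geq2$. On this event and those of Lemmas~\ref{lem:validation} and~\ref{lem:training}, Lemma~\ref{lem:residual} and the Cauchy--Schwarz inequality give
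\begin{align*}
\mathbf{(III)}\leq5\sum_{z,\ell}W_{z,\ell}(e_{z,\ell}+b_\ell)
&\leq5\sqrt{\sum_{z,\ell}2^{-\ell}W_{z,\ell}^2}\ \sqrt{\sum_{z,\ell}2^{\ell+1}(e_{z,\ell}^2+b_\ell^2)}\\
&\leq5\sqrt{4H^2T\iota}\,\sqrt{6H^2ZL\iota}\ \leq\ 25\,\iota\sqrt{H^5SATL}.
\end{align*}
Collecting the three terms proves Theorem~\ref{thm:informed}. \qed

\section{Conclusion and Limitations}

Adversarial rewards and adversarial initial states are each compatible with a $\sqrt{SAT}$ regret. When they are combined, the minimax regret of committed learners becomes $\min\{HT,\sqrt{H^3S^2AT}\}$, up to logarithmic factors. The dependency on $S$ in the bound of Rosenberg and Mansour (2019) is thus the optimal one for this protocol. The improvement of Tiapkin et al.\ (2025) does extend to arbitrary oblivious initial states when the policy may depend on the initial state.

\textbf{Limitations.}
The lower bound concerns committed learners only, as it must in view of Theorem~\ref{thm:informed}. It requires $H$ to be at least of order $\log_AS$, so that all arms can be reached. We have not determined the exact logarithmic factors. For informed learners facing many initial states, a factor $H$ remains between Theorem~\ref{thm:informed} and the lower bound $\sqrt{H^3SAT}$. Finally, the proof of Theorem~\ref{thm:informed} needs both the rewards and the initial states to be fixed in advance.

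\section*{References}
{\small
\begin{itemize}[label={},leftmargin=1.5em,itemindent=-1.5em,noitemsep]
\item Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, and C. Szepesv\'ari. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.
\item M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\item A. Blum and M. Hardt. The ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
\item Q. Cai, Z. Yang, C. Jin, and Z. Wang. Provably efficient exploration in policy optimization. ICML, 2020.
\item T. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.
\item C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. COLT, 2022.
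\item N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\item T. Cover and J. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\item O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
\item C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
\item D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.
\item T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
\item J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 2018.
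\item C. Jin, Z. Allen-Zhu, S. Bubeck, and M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
\item C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
\item A. Kulkarni, K. Nguyen, W. Chang, and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
\item O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\item M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\item A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML, 2019.
\item O. Schlisselberg, A. Cohen, and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
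\item O. Schlisselberg, T. Lancewicki, and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
\item L. Shani, Y. Efroni, A. Rosenberg, and S. Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.
\item L. Steimle, D. Kaufman, and B. Denton. Multi-model Markov decision processes. \emph{IISE Transactions}, 2021.
\item D. Tiapkin, E. Chzhen, and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. AISTATS, 2025. arXiv:2407.05704.
\item G. Valiant and P. Valiant. The power of linear estimators. FOCS, 2011.
\item J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.
\item M. Zhang. B$^2$OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
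\item Z. Zhang, Y. Chen, J. Lee, and S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
\end{itemize}}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

The algorithm combines two standard ingredients, optimism and exponential weights over policies. The optimal dependency on $H$ comes from the next lemma. It is a variant of the subadditivity of the Hellinger distance (Jayram, 2009; Foster et al., 2024), and we give a direct proof.

\begin{lemma}
\label{lem:hellinger}
Let $P'$ be any kernels, and let $\Gamma=\sum_zq^{\pi,x}(z)\,\hel^2(P_z,P'_z)$. For rewards in $[0,1]$, we have $\bigl|V^{\pi,r,P'}(x)-V^{\pi,r,P}(x)\bigr|\leq5H\sqrt\Gamma$.
\end{lemma}

\begin{proof}
It suffices to bound the total variation distance between the two laws of the trajectory by $5\sqrt\Gamma$. We may assume $\sqrt\Gamma\leq1/3$. Draw a trajectory of $\pi$ from $x$ under $P$, and let
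\[
\xi_h=\sqrt{P'_h(s_{h+1}\mid s_h,a_h)/P_h(s_{h+1}\mid s_h,a_h)}-1 .
\]
Writing $y_+=y\vee0$, the distance equals
\[
\E\Bigl[\Bigl(1-\prod_h(1+\xi_h)^2\Bigr)_+\Bigr]
\leq2\,\E\Bigl[\Bigl(1-\prod_h(1+\xi_h)\Bigr)_+\Bigr]
\leq2\,\E\Bigl|\sum_h\xi_h\Bigr|+8\,\E\sum_h\xi_h^2 .
\]
The last inequality holds pointwise. It is clear if some $\xi_h<-1/2$. Otherwise, it follows from $1-y\leq-\ln y$ and $\ln(1+\xi_h)\geq\xi_h-\xi_h^2$.

Given the trajectory up to $z=(h,s_h,a_h)$, the variable $\xi_h$ has mean $-\hel^2(P_z,P'_z)/2$ and second moment at most $\hel^2(P_z,P'_z)$. Hence $\E\sum_h\xi_h^2\leq\Gamma$. Splitting $\sum_h\xi_h$ into a martingale and a drift gives $\E|\sum_h\xi_h|\leq\sqrt\Gamma+\Gamma/2$. The distance is thus at most $2\sqrt\Gamma+9\Gamma\leq5\sqrt\Gamma$.
\end{proof}

The empirical law $\overline p$ of $n$ i.i.d.\ samples from a law $p$ on $\cS$ satisfies $\P\bigl(n\KL(\overline p,p)>\beta\bigr)\leq(n+1)^Se^{-\beta}$ (Cover and Thomas, 2006, Theorem~11.2.1). We apply this to the first $n$ entries of each tape, for all $n\leq T$, and use $\hel^2\leq\KL$. With probability at least $1-1/T$, we then have $P\in\cP_t$ for all $t$.

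On this event, $V^{\pi,r_t,P}(s_{t,1})\leq\oV_t(\pi)$ for all $\pi$. Moreover, every $P'\in\cP_t$ satisfies $\hel^2(P_z,P'_z)\leq4\beta/(n_t(z)\vee1)$. This follows from the triangle inequality when $n_t(z)\geq1$, and from $\hel^2\leq2\leq4\beta$ otherwise. Lemma~\ref{lem:hellinger} yields
\[
\oV_t(\pi_t)-V^{\pi_t,r_t,P}(s_{t,1})\leq10H\sqrt{\beta\,\Sigma_t},
\qquad\text{where}\qquad
\Sigma_t=\sum_z\frac{q_t(z)}{n_t(z)\vee1}.
\]
All values lie in $[0,H]$, so the complementary event contributes at most $2H$, and
\[
\E[R_T]\leq\E\Biggl[\max_{\pi\in\Pi}\sum_t\oV_t(\pi)-\sum_t\oV_t(\pi_t)\Biggr]+10H\sum_t\E\sqrt{\beta\,\Sigma_t}+2H .
\]

The function $\oV_t$ does not depend on the draw of $\pi_t$. The first term is therefore the expected regret of exponential weights with gains in $[0,H]$. It is at most $H\sqrt{T\ln|\Pi|/2}=\sqrt{H^3ST\ln(A)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem~2.2).

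Given the past episodes and $\pi_t$, the probability of visiting $z$ in episode $t$ is $q_t(z)$. Hence
\[
\E\sum_t\Sigma_t\leq Z\sum_{n=0}^{T-1}\frac1{n\vee1}\leq HSA\,(2+\ln T).
\]
By the Cauchy--Schwarz inequality, the second term is at most $10\sqrt{H^3SAT\beta(2+\ln T)}$. \qed

\section{Proof of Proposition~\ref{prop:hard}}
\label{app:hard}

We reduce from the maximum cut problem. Take a graph with $M$ edges and no isolated vertex. For each edge $e$, let $o_{i,e}$ equal $1$ for one endpoint $i$ and $-1$ for the other. The actions are $\pm1$. The states are $u$, $v$, the vertices, and the pairs $(e,\sigma)$ with $\sigma=\pm1$.

At stage $1$, the state $u$ leads to vertex $i$ with probability $\deg(i)/(2M)$, and $v$ stays in place. At stage $2$, action $y_i$ in vertex $i$ leads to $(e,y_io_{i,e})$, where $e$ is a uniform edge incident to $i$, while $v$ leads to a uniform pair $(e,\sigma)$. Rewards are given only at stage $3$, where $r^u$ pays $1$ for action $1$ and $r^v$ pays $1$ for action $-1$.

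From $u$, the two states attached to an edge have probabilities $1/M$ and $0$ if $y=(y_i)$ cuts this edge, and $1/(2M)$ each otherwise. The laws of the third state from $u$ and from $v$ are thus at distance $\mathrm{cut}(y)/(2M)$. As in Lemma~\ref{lem:value}, the maximum of $J$ over the deterministic policies that use $y$ is
\[
\frac12+\frac{\mathrm{cut}(y)}{4M}.
\]

Suppose that a learner as in the statement exists. We simulate it, with derandomized policies, against the fair coins of Section~\ref{sec:instances}. We take $T$ polynomial in $M$ and large enough that $\E[R_T]\leq T/(12M)$. The variable $\sum_t(\max_\Pi J-J(\pi_t))$ is non-negative, and its expectation is at most $\E[R_T]$. It is at least $T/(4M)$ if no $\pi_t$ uses a maximum cut. By Markov's inequality, the best of the $T$ cuts played is a maximum cut with probability at least $2/3$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

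\end{document}
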